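# When n Examples Are Worth n² Heavy-Tailed Gradients: Dimension-Free Sample Complexity of First-Order Non-convex Pairwise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of $n$ examples contains about $n^2$ pairs. These pairs are dependent, and a non-convex model can overfit an example as soon as it has been used. This paper determines what the pairs are worth under heavy-tailed gradient noise. We assume that the population risk is smooth and that the noise of a pair has a bounded $p$-th moment. We also assume that the noise magnitude of an example, averaged over its partners, has a bounded $q$-th moment, where $1<p\le q\le 2$. To find an $\epsilon$-stationary point with constant probability, uniformly over the dimension, a first-order learner needs

$$\Theta\Big(\epsilon^{-\frac{3q-2}{q-1}}+\epsilon^{-\frac{3p-2}{2(p-1)}}\Big)$$

examples, with one extra logarithmic factor in our upper bound when $q=2$. The second term is the square root of the known complexity for independent heavy-tailed gradients. For $q=2$, the finite-variance rate $n^{-1/4}$ therefore survives, up to that logarithm, exactly when $p\ge 6/5$. The upper bound is attained by normalized SGD with a new rule for sampling pairs. The lower bound allows arbitrary reuse of the data and any finite query budget.

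## 1 Introduction

Metric learning, ranking and AUC maximization all evaluate a model on pairs of examples. The resulting objectives are usually minimized by stochastic gradient descent (SGD), and they are often non-convex. Their gradient noise can be heavy-tailed for two reasons. An example may be an outlier, so that most of its pairs have large gradients. Alternatively, two ordinary examples may interact strongly, as happens when a repulsive loss meets two nearby embeddings.

Our starting point is *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails*, cited below as [LG]. It states stability bounds under sub-Weibull noise, and an excess risk of order $n^{-3/4}$, up to logarithms, under gradient dominance and small training error. It gives no optimization guarantee for general non-convex losses. It also names $\alpha$-stable noise, which has infinite variance, as a direction for future work.

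There is a simple baseline for that problem. Split the sample into $n/2$ disjoint pairs and run a pointwise method. If the noise has a bounded $p$-th moment, this gives a population gradient of order $n^{-(p-1)/(3p-2)}$, the optimal rate for independent gradients (Zhang et al., 2020; Liu & Zhou, 2025). The baseline discards almost all pairs. We ask whether the discarded pairs improve the rate, and by how much. Our contributions are as follows.

- *A sampler that reuses examples without overfitting.* Under the two moment conditions above, it estimates population gradients along an adaptively chosen trajectory. It inspects a constant fraction of all pairs, yet each example enters at most one update.

- *Matching dimension-free bounds.* For smooth population risks, tails caused by individual examples cost as much as in pointwise learning. Tails caused by interactions cost only the square root of that amount. For small $\epsilon$, the bounds match in all problem parameters among first-order learners, up to a logarithm when $q=2$.

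- *A separation from minibatch methods.* A method that evaluates all pairs within each fresh minibatch at a single point cannot keep the rate $n^{-1/4}$ when $p<4/3$. For $q=2$ and $p=6/5$, disjoint pairs give at best $n^{-1/8}$, such minibatches give at best $n^{-1/5}$, and our method gives $(\log n/n)^{1/4}$.

## 2 Related Work

**Generalization of non-convex pairwise SGD.** Shen et al. (2019), Lei et al. (2021) and [LG] extend the stability analysis of Hardt et al. (2016) to pairs. Without a curvature condition, this approach gives bounds that grow exponentially in the sum of the step sizes. Li & Liu (2021) bound population gradients by uniform convergence, with rates that depend on the dimension. For pointwise losses, Lei (2023) and H. Chen et al. (2026) obtain dimension-free gradient bounds through stability, the latter under a $p$-th moment condition.

**Heavy-tailed optimization and U-statistics.** The complexity with independent gradients is known under bounded variance (Arjevani et al., 2023) and under heavy tails (Zhang et al., 2020; Liu & Zhou, 2025; Hübler et al., 2025). Joly & Lugosi (2016) estimate the mean of one fixed degenerate kernel at rate $n^{-2(p-1)/p}$. This is the closest precedent for our square-root term. In optimization, however, each new kernel depends on the data already used.

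**Sampling and retiring examples.** Inverse-probability weighting is due to Horvitz & Thompson (1952), and Davy et al. (2026) study survey sampling for pairwise losses. Pairing a new batch with stored examples is established practice in metric learning (Wang et al., 2020). Counters that eventually remove a record appear in differential privacy (Kaplan et al., 2021; Feldman & Zrnic, 2021). Our sampler combines these ideas. It adds no noise and gives no privacy guarantee.

**Lower-bound techniques.** We use the hidden chains of Carmon et al. (2020) and a smooth gate like that of Arjevani et al. (2023). Making the iterate reveal which examples were used is an idea from adaptive data analysis (Hardt & Ullman, 2014) and from convex overfitting constructions (Schliserman et al., 2025). Q. Chen et al. (2026) prove pointwise lower bounds that allow stored samples to be revisited.

## 3 Preliminaries

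### 3.1 Notations

The training set $S=\{z_1,\dots,z_n\}$ consists of independent draws from a distribution $\rho$. The loss $f(w;z,z')$, with $w\in\mathbb R^d$, is symmetric in the two examples. At each $w$ it is differentiable for almost every pair. The population risk is

$$F(w)=\mathbb E_{z,z'}[f(w;z,z')],$$

and we take for granted that $\nabla F(w)=\mathbb E_{z,z'}[\nabla f(w;z,z')]$. Write

$$\xi(w;z,z')=\nabla f(w;z,z')-\nabla F(w),\qquad r_w(z)=\mathbb E_{z'}\|\xi(w;z,z')\|.$$

The conjugate exponents are $p'=p/(p-1)$ and $q'=q/(q-1)$. The letter $C$ denotes absolute constants that may change between occurrences. Constants in $\mathcal O$, $\Omega$ and $\Theta$ may depend on $p$ and $q$, and $\tilde{\mathcal O}$ also hides logarithms.

### 3.2 Definitions

**Definition 3.1** (First-order learner). *A first-order learner with budget $Q<\infty$ makes at most $Q$ adaptive queries $(w,i,i')$ with $i\ne i'$, possibly at random. Each query returns $f(w;z_i,z_{i'})$ and $\nabla f(w;z_i,z_{i'})$. The learner then outputs a point $\hat w$.*

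*It is single-use with batch size $b$ if the indices are partitioned in advance into batches of size at most $b$, every query stays within one batch, and all queries on a batch use the same $w$.*

**Definition 3.2** (Threshold sampler). *Let $m=Tb$ and $n=2m$. Keep $z_1,\dots,z_m$ in memory, and split the other examples into $T$ batches $\{\tilde z_{t,k}\}_{k\le b}$. Give the stored examples independent thresholds $U_i$, distributed as a variable $U$ with mass $1/2$ at $\infty$ and a positive density $\nu$ of total mass $1/2$ on $[0,B]$. Given the points $w_1,\dots,w_t$, define*

$$Y_t(z)=\frac1b\sum_{k=1}^b\nabla f(w_t;z,\tilde z_{t,k}),\qquad s_t(z)=\frac1T\sum_{t'\le t}\|Y_{t'}(z)\|,$$

*and let $\pi_t(z)=\mathbb P_U\{s_{t-1}(z)<U\le s_t(z)\}$. Example $i$ fires in round $t$ if $s_{t-1}(z_i)<U_i\le s_t(z_i)$, and it is then removed from memory. The gradient estimate is*

$$G_t=\frac1m\sum_{i\text{ fires in round }t}\frac{Y_t(z_i)}{\pi_t(z_i)}\,\mathbb I[s_t(z_i)\le B].$$

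**Definition 3.3** (Threshold SGD). *Starting from $w_1=0$, set $w_{t+1}=w_t-\eta G_t/\|G_t\|$, with $0/0=0$. Output a point $\hat w$ drawn uniformly from $w_1,\dots,w_T$.*

**Remark 3.4.** No pair is evaluated twice, so the method uses at most $n^2/4$ gradients. A stored example is inspected in every round but does not affect the trajectory until it fires. This exact form of stability replaces the usual recursion for the distance between two runs.

### 3.3 Assumptions

**Assumption 3.5** (Smooth population risk). *The gradient $\nabla F$ is $\beta$-Lipschitz, and $F(w_1)-\inf F\le\Delta$.*

No uniform smoothness or Lipschitz constant is required of the individual losses.

**Assumption 3.6** (Two tail indices). *There are $1<p\le q\le2$ and $0<\sigma\le K$ such that, for every $w$,*

$$\text{(a)}\quad\mathbb E_{z,z'}\|\xi(w;z,z')\|^p\le K^p,\qquad\qquad\text{(b)}\quad\mathbb E_z[r_w(z)^q]\le\sigma^q.$$

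Part (a) is the standard heavy-tail condition. By Jensen's inequality it implies (b) with $q=p$ and $\sigma=K$, so the standard model is a special case. A larger $q$ says that the heaviest noise comes from interactions.

For example, take the repulsive loss $\|g_w(z)-g_w(z')\|^{-s}$. Suppose that the embedding $g_w(z)\in\mathbb R^k$ has a uniformly bounded density and a uniformly bounded Jacobian in $w$. For every $z$, the gradient norm then exceeds $u$ with probability $\mathcal O(u^{-k/(s+1)})$ over $z'$. Hence Assumption 3.6 holds with $q=2$ and any $p\in(1,2]$ below $k/(s+1)$.

## 4 Main Results

We first bound the error of the threshold sampler along an arbitrary adaptive trajectory. Section 4.1 turns this into a learning guarantee, Section 4.2 gives the matching lower bound, Section 4.3 treats minibatch methods, and Section 4.4 adds gradient dominance. All proofs are in Appendix A.

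Fix $0<\epsilon\le\sigma$. Let $\ell=1/(2-q)$ if $q<2$, and $\ell=\log(eb)$ if $q=2$. We require

$$b\ge3\ell(\sigma/\epsilon)^{q'},\qquad Tb^2\ge\ell(K/\epsilon)^{p'},\tag{1}$$

and we choose

$$B=\frac{\epsilon b}{\ell},\qquad\nu(u)=\frac{(\sigma+u)^{1-q}}{2I},\qquad I=\int_0^B(\sigma+u)^{1-q}\,du.\tag{2}$$

**Theorem 4.1.** *Suppose that Assumption 3.6, (1) and (2) hold. Let each $w_t$ be any measurable function of $G_1,\dots,G_{t-1}$. Let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\sum_{t'\le t}\|\nabla F(w_{t'})\|\le T\sigma$. Then*

$$\mathbb E\Big[\frac1T\sum_{t\le\tau}\|G_t-\nabla F(w_t)\|\Big]\le C\epsilon.$$

The number $Tb^2$ in (1) counts the pairs formed by one batch and the whole memory. The second condition thus asks for as many pairs per round as mean estimation would need if those pairs were independent, although the same memory serves all $T$ rounds.

### 4.1 General Non-convex Pairwise Learning

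Define

$$N_{\rm ex}=\frac{\beta\Delta}{\epsilon^2}\Big(\frac\sigma\epsilon\Big)^{q'},\qquad N_{\rm pair}=\frac{\beta\Delta}{\epsilon^2}\Big(\frac K\epsilon\Big)^{p'}.$$

These are the complexities with independent gradients for the noise parameters $(q,\sigma)$ and $(p,K)$.

**Theorem 4.2.** *Suppose that Assumptions 3.5 and 3.6 hold and that $\epsilon\le\min\{\sigma,\sqrt{\beta\Delta}\}$. Run threshold SGD with $T=\lceil\beta\Delta/\epsilon^2\rceil$, $\eta=\epsilon/\beta$ and parameters satisfying (1) and (2). Then*

$$\mathbb E\big[\min\{\sigma,\|\nabla F(\hat w)\|\}\big]\le C\epsilon.\tag{3}$$

*Consequently, in every dimension, $\|\nabla F(\hat w)\|\le\epsilon$ can be achieved with probability at least $9/10$ using*

$$n=\mathcal O\Big(\ell N_{\rm ex}+\sqrt{\ell N_{\rm pair}}\Big)$$

*examples. Here $\ell=\mathcal O(1)$ if $q<2$, and $\ell=\mathcal O(\log(eK/\epsilon))$ if $q=2$.*

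The baseline uses order $N_{\rm pair}$ examples. Theorem 4.2 can improve on it even for bounded gradients. Suppose that gradients have norm at most one and that each example has a nonzero gradient with at most a fraction $\alpha\le1/4$ of its partners. Then we may take $p=q=2$, $\sigma=2\alpha$ and $K=\sqrt\alpha$. The coefficient of $\beta\Delta\epsilon^{-4}$ falls from $\alpha$ to $\mathcal O(\ell\alpha^2)$.

### 4.2 Lower Bound with Arbitrary Data Reuse

Call a learner *$\epsilon$-successful* if $\mathbb P\{\|\nabla F(\hat w)\|\le\epsilon\}\ge1/2$ on every problem satisfying Assumptions 3.5 and 3.6, in every dimension, with $n$ and $Q$ independent of the dimension.

**Theorem 4.3.** *There is $c>0$, depending only on $p$ and $q$, such that for $\epsilon\le c\min\{\sigma,\sqrt{\beta\Delta}\}$ every $\epsilon$-successful first-order learner has*

$$n\ge c\Big(N_{\rm ex}+\sqrt{N_{\rm pair}}\Big),$$

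*whatever its budget $Q$. The hard losses are infinitely differentiable.*

The first term reflects a pointwise obstruction. We derive it from the same construction to keep the characterization self-contained. The second term is specific to pairs.

**Corollary 4.4.** *Fix $\beta,\Delta,\sigma,K$. Under Assumptions 3.5 and 3.6, the best dimension-free accuracy of a first-order learner has order*

$$n^{-\frac{q-1}{3q-2}}+n^{-\frac{2(p-1)}{3p-2}},$$

*up to a logarithmic factor if $q=2$. For $q=2$ its exponent is $1/4$ if and only if $p\ge6/5$.*

When $q=p$ the first term dominates, so the baseline is optimal if only Assumption 3.6(a) is known. For every $q>p$, the extra pairs strictly improve the exponent.

### 4.3 Pairwise Minibatch Methods

**Theorem 4.5.** *Under the conditions of Theorem 4.3, every $\epsilon$-successful single-use learner with batch size $b$ has*

$$n\ge c\max\Big\{\frac{N_{\rm pair}}b,\ \frac{\sqrt{\beta\Delta}}{\epsilon}\sqrt{N_{\rm pair}}\Big\}.$$

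Such methods lose at least a factor of order $\sqrt{\beta\Delta}/\epsilon$ in the pair term, for every batch size and every way of clipping or weighting the gradients. Table 1 summarizes the comparison.

Table 1: Number of examples for $q=2$ and fixed $\beta,\Delta,\sigma,K$.

| Method | Number of examples | At $p=6/5$ |
|---|---|---|
| Disjoint pairs, each used once (Thm. 4.5) | $\Omega(\epsilon^{-2-p'})$ | $\Omega(\epsilon^{-8})$ |
| Single-use minibatches (Thms. 4.3, 4.5) | $\Omega(\epsilon^{-4}+\epsilon^{-2-p'/2})$ | $\Omega(\epsilon^{-5})$ |
| Any first-order learner (Thm. 4.3) | $\Omega(\epsilon^{-4}+\epsilon^{-1-p'/2})$ | $\Omega(\epsilon^{-4})$ |
| Threshold SGD (Thm. 4.2) | $\tilde{\mathcal O}(\epsilon^{-4}+\epsilon^{-1-p'/2})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ |

### 4.4 Pairwise Learning with the PL Condition

**Corollary 4.6.** *Suppose that Assumptions 3.5 and 3.6 hold, together with the Polyak–Łojasiewicz (PL) condition $\|\nabla F\|^2\ge2\mu(F-\inf F)$. Let $\kappa=\beta/\mu\ge1$ and $0<\varepsilon<\Delta$. Restarted threshold SGD has excess risk at most $\varepsilon$ with probability at least $9/10$, using*

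$$\tilde{\mathcal O}\Big(\kappa+\kappa\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{q'/2}+\sqrt\kappa\Big(\frac{K^2}{\mu\varepsilon}\Big)^{p'/4}\Big)$$

*examples.*

For $q=2$ and $p\ge4/3$ the excess risk is $\tilde{\mathcal O}(1/n)$, even if the variance is infinite. The rate $n^{-3/4}$ in [LG] concerns uniform sampling of pairs and places the PL condition on the empirical risks, so the two settings are not nested.

## 5 Conclusions

For smooth population risks, the dimension-free sample complexity of first-order pairwise learning is $N_{\rm ex}+\sqrt{N_{\rm pair}}$, up to a logarithm when $q=2$. We have not determined whether that logarithm is necessary. Our method needs the problem parameters and up to $n^2/4$ gradient evaluations, and (3) gives only polynomial dependence on the failure probability.

The lower bounds use extremely high dimension and losses whose individual smoothness constants are very large. They do not exclude faster rates in fixed dimension or for uniformly smooth losses. The corresponding question for triplet losses also remains open.

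## References

- [LG] Learning guarantees for non-convex pairwise SGD with heavy tails. Manuscript.
- Arjevani, Carmon, Duchi, Foster, Srebro & Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- von Bahr & Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*
- Carmon, Duchi, Hinder & Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- H. Chen, Wei, Yuan & Luo (2026). Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise. arXiv:2601.19730.
- Q. Chen et al. (2026). Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832.
- Cutkosky & Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Davy, Clémençon & Laclau (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.
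- Feldman & Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Hardt, Recht & Singer (2016). Train faster, generalize better. *ICML*.
- Hardt & Ullman (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Horvitz & Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA*.
- Hübler, Fatkhullin & He (2025). From gradient clipping to normalization for heavy tailed SGD. *AISTATS*.
- Joly & Lugosi (2016). Robust estimation of U-statistics. *Stochastic Process. Appl.*
- Kaplan, Mansour & Stemmer (2021). The sparse vector technique, revisited. *COLT*.
- Lei (2023). Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*.
- Lei, Liu & Ying (2021). Generalization guarantee of SGD for pairwise learning. *NeurIPS*.
- Li & Liu (2021). Learning rates for nonconvex pairwise learning. arXiv:2111.05232.
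- Liu & Zhou (2025). Nonconvex stochastic optimization under heavy-tailed noises: optimal convergence without gradient clipping. *ICLR*.
- Schliserman, Sherman & Koren (2025). The dimension strikes back with gradients. *ALT*.
- Shen, Yang, Ying & Yuan (2019). Stability and optimization error of stochastic gradient descent for pairwise learning. arXiv:1904.11316.
- Wang, Zhang, Huang & Scott (2020). Cross-batch memory for embedding learning. *CVPR*.
- Zhang et al. (2020). Why are adaptive methods good for attention models? *NeurIPS*.

## A Proofs of Main Results

### A.1 Lemmas

**Lemma A.1** (von Bahr & Esseen, 1965; for vectors see Hübler et al., 2025). *If $X_i$ are martingale differences in a Euclidean space and $1<p\le2$, then $\mathbb E\|\sum_iX_i\|^p\le2\sum_i\mathbb E\|X_i\|^p$.*

**Lemma A.2.** *In Theorem 4.1, let $\mathcal F_t$ be generated by the first $t$ batches and by the indices, firing rounds and values $(z_i,U_i)$ of the examples that fired before round $t$. Then $w_1,\dots,w_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pairs $(z_i,U_i)$ still in memory are independent, and each has the law of an independent pair $(z,U)$ conditioned on $U>s_{t-1}(z)$.*

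**Proof.** The claim is clear for $t=1$. If it holds for $t$, the set $\{(z,u):u\le s_t(z)\}$ is determined by $\mathcal F_t$. Round $t$ reveals which remaining pairs lie in this set, together with their values. This determines $G_t$ and hence $w_{t+1}$. The other pairs stay independent, each conditioned to lie outside the set. The next batch is independent of all these variables. $\square$

The next lemma is a Gaussian form of the standard random-rotation argument.

**Lemma A.3.** *Let $V\in\mathbb R^{d_0\times D}$ have independent $\mathcal N(0,2/d_0)$ entries. In round $t$ an observer chooses $u_t$ with $\|u_t\|\le1$ and sees $V^\top u_t$. The observer then chooses finitely many vectors $v$ and sees each $Vv$. All choices depend only on earlier observations and independent randomness. If $\mathcal V_t$ is the span of the vectors $v$ chosen before round $t$, then*

$$\mathbb E\big[\operatorname{dist}(V^\top u_t,\mathcal V_t)^2\big]\le2tD/d_0.$$

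**Proof.** Let $\mathcal U_t$ be the span of $u_1,\dots,u_{t-1}$. Every observation is a linear function of $V$ chosen from the past, and orthogonal components of an isotropic Gaussian are independent. By induction, given the past, $P_{\mathcal U_t^\perp}VP_{\mathcal V_t^\perp}$ is distributed as the same projection of a fresh copy of $V$.

Let $\hat u_t$ be the normalized component of $u_t$ orthogonal to $\mathcal U_t$, or zero if that component vanishes. Then $\mathbb E\|P_{\mathcal V_t^\perp}V^\top\hat u_t\|^2\le2D/d_0$. Write $u_t=\sum_{k\le t}\alpha_k\hat u_k$ with $\sum_k\alpha_k^2\le1$. Since $\mathcal V_k\subseteq\mathcal V_t$, the Cauchy–Schwarz inequality gives

$$\|P_{\mathcal V_t^\perp}V^\top u_t\|^2\le\sum_{k\le t}\|P_{\mathcal V_k^\perp}V^\top\hat u_k\|^2.$$

Taking expectations proves the claim. $\square$

### A.2 Proof of Theorem 4.1

Conditions (1) and (2) imply

$$B\ge3\sigma,\qquad\sigma^q\le\epsilon B^{q-1},\qquad K^pm^{1-p}\le\epsilon B^{p-1},\qquad I/b\le2\epsilon B^{1-q}.\tag{4}$$

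For the last inequality, use $I\le(2B)^{2-q}/(2-q)$ when $q<2$, and $I=\log(1+B/\sigma)\le\ell$ when $q=2$. Below, $z\sim\rho$ is independent of the run, and $\mathbb E_z$ integrates over $z$ alone.

**Step 1: the accumulated gradient of an example.** Put $s=s_\tau(z)$. The definition of $\tau$ gives $s\le\sigma+\bar r+W$, where

$$\bar r=\frac1T\sum_{t\le T}r_{w_t}(z),\qquad W=\Big|\frac1m\sum_{t\le T}\sum_{k\le b}\big(\|\xi(w_t;z,\tilde z_{t,k})\|-r_{w_t}(z)\big)\Big|.$$

Minkowski's inequality gives $\mathbb E[\bar r^q]\le\sigma^q$. The $m$ summands in $W$ are martingale differences, because batch $t$ is independent of $z$ and of everything that determines $w_t$. Each has $L^p$ norm at most $2K$. Lemma A.1 and (4) yield

$$\mathbb E[\bar r^q]\le\epsilon B^{q-1},\qquad\mathbb E[W^p]\le8\epsilon B^{p-1}.$$

If $s>B$, then $\max\{\bar r,W\}>B/3\ge\sigma$, and so $s\le3\max\{\bar r,W\}$. Also $\min\{W,B\}^q\le B^{q-p}W^p$. Therefore

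$$\mathbb E\big[s\,\mathbb I[s>B]\big]\le C\epsilon,\qquad\mathbb E\big[(\sigma+\min\{s,B\})^q\big]\le C\epsilon B^{q-1}.\tag{5}$$

**Step 2: error decomposition.** Let $m_t$ be the number of examples in memory at the start of round $t$. Define

$$Z_t=\mathbb P_{z,U}\{U>s_{t-1}(z)\}\ge\tfrac12,\qquad\Lambda_t=\frac{m_t}{mZ_t}\le2,$$

$$\bar Y_t=\mathbb E_z[Y_t(z)],\qquad Y_t^B=\mathbb E_z\big[Y_t(z)\,\mathbb I[s_t(z)\le B]\big].$$

By Lemma A.2, $\mathbb E[G_t\mid\mathcal F_t]=\Lambda_tY_t^B$. We split the error as

$$G_t-\nabla F(w_t)=(G_t-\Lambda_tY_t^B)+\Lambda_t(Y_t^B-\bar Y_t)+\Lambda_t(\bar Y_t-\nabla F(w_t))+(\Lambda_t-1)\nabla F(w_t).$$

It suffices to show that each of the four terms contributes at most $C\epsilon$.

**Step 3: sampling the memory.** Lemma A.2 gives

$$\mathbb E\big[\|G_t-\Lambda_tY_t^B\|^2\mid\mathcal F_t\big]\le\frac2m\,\mathbb E_z\Big[\frac{\|Y_t(z)\|^2}{\pi_t(z)}\,\mathbb I[s_t(z)\le B]\Big].$$

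When $s_t(z)\le B$, the Cauchy–Schwarz inequality gives

$$\|Y_t(z)\|^2=T^2\big(s_t(z)-s_{t-1}(z)\big)^2\le T^2\pi_t(z)\int_{s_{t-1}(z)}^{s_t(z)}\frac{du}{\nu(u)}.$$

These integrals are over consecutive intervals, and the event $\{t\le\tau\}$ belongs to $\mathcal F_t$. Summing, and using (4) and (5), we obtain

$$\mathbb E\Big[\frac1T\sum_{t\le\tau}\|G_t-\Lambda_tY_t^B\|^2\Big]\le\frac2b\,\mathbb E\int_0^{\min\{s,B\}}\frac{du}{\nu(u)}\le\frac{4I}b\,\mathbb E\big[(\sigma+\min\{s,B\})^q\big]\le C\epsilon^2.$$

Another application of Cauchy–Schwarz bounds the first term.

**Step 4: truncation and the fresh batch.** We have

$$\frac1T\sum_{t\le\tau}\|Y_t^B-\bar Y_t\|\le\mathbb E_z\big[s\,\mathbb I[s>B]\big],$$

so (5) bounds the second term. Given $w_t$, the vector $\bar Y_t-\nabla F(w_t)$ is the average of the $b$ independent centered vectors $\mathbb E_z[\xi(w_t;z,\tilde z_{t,k})]$. By symmetry of the loss, their norms are at most $r_{w_t}(\tilde z_{t,k})$. Lemma A.1 bounds the expected norm of the average by $2\sigma b^{-1/q'}\le2\epsilon$. This handles the third term.

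**Step 5: depletion of the memory.** The quantity $Z_{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the count $m_{t+1}$ is binomial with parameters $m_t$ and $Z_{t+1}/Z_t$. Hence $\Lambda_t$ is a martingale with $\Lambda_1=1$, and

$$\operatorname{Var}(\Lambda_{t+1}\mid\mathcal F_t)=\frac{\Lambda_t}m\Big(\frac1{Z_{t+1}}-\frac1{Z_t}\Big).$$

These variances sum to at most $2/m$. By the definition of $\tau$ and Doob's inequality, the fourth term contributes at most

$$\sigma\,\mathbb E\big[\max_t|\Lambda_t-1|\big]\le\sigma\sqrt{8/m}\le2\epsilon,$$

because $m\ge3(\sigma/\epsilon)^2$. $\square$

### A.3 Proofs of Theorem 4.2 and Corollary 4.6

**Proof of Theorem 4.2.** For all vectors $g$ and $G$ we have $\langle g,G/\|G\|\rangle\ge\|g\|-2\|G-g\|$. As in Cutkosky & Mehta (2020), smoothness then gives

$$\eta\|\nabla F(w_t)\|\le F(w_t)-F(w_{t+1})+2\eta\|G_t-\nabla F(w_t)\|+\beta\eta^2/2.$$

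Let $X=T^{-1}\sum_{t\le\tau}\|\nabla F(w_t)\|$. Summing over $t\le\tau$ and applying Theorem 4.1 yields $\mathbb E[X]\le C\epsilon$.

If $\tau<T$, then $\sigma<X+\|\nabla F(w_{\tau+1})\|/T$. For $\tau\ge1$, smoothness gives $\|\nabla F(w_{\tau+1})\|\le TX+\epsilon$. For $\tau=0$, it gives $\|\nabla F(w_1)\|\le\sqrt{2\beta\Delta}\le2T\epsilon$. In every case,

$$\min\Big\{\sigma,\frac1T\sum_{t\le T}\|\nabla F(w_t)\|\Big\}\le2X+2\epsilon.$$

Concavity of $\min\{\sigma,\cdot\}$ proves (3). For the second claim, run the method at accuracy $\epsilon/(10C)$ with the smallest $b$ satisfying (1). Markov's inequality gives the success probability, and $n=2Tb$ has the stated order. $\square$

**Proof of Corollary 4.6.** Use $J=\lceil\log_2(\Delta/\varepsilon)\rceil$ stages on disjoint data, each starting at the previous output. Put $\Delta_j=2^{-j}\Delta$ and $\epsilon_j=\sqrt{2\mu\Delta_j}$. In stage $j$, raise $\sigma$ and $K$ to $\epsilon_j$ if they are smaller, and apply (3) with gap $\Delta_{j-1}$ and accuracy $\epsilon_j/(10CJ)$.

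If the stage starts with gap at most $\Delta_{j-1}$, its output has gradient norm at most $\epsilon_j$ with probability at least $1-1/(10J)$. The PL condition then bounds the new gap by $\Delta_j$. Each stage has $T=\mathcal O(\kappa J^2)$. Adding the sample sizes and the failure probabilities proves the claim. $\square$

### A.4 Proofs of Theorems 4.3 and 4.5

We build a chain of $T$ links that only rare examples can extend. Each gradient carries a small record of the rare examples used so far, and an example stops helping at points that contain its record. Completing the chain will then require $T$ different rare examples.

Fix $n$, $Q$ and positive integers $T$ and $L$. Set

$$\delta=\frac1{32\sqrt T},\qquad\gamma=\frac\delta{384Q},\qquad k=\lceil4T/\gamma^2\rceil,\qquad\iota=\frac{\gamma}{10(k+1)^Q}.$$

Two more integers are chosen large afterwards: first $R$, then $d_0$.

**Step 1: the chain.** Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. For $x,x'\in\mathbb R^T$ and $\chi\ge0$, with the convention $x_0=1$, define

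$$H(x)=-\sum_{j=1}^T\psi(x_{j-1})(2+x_j),\qquad\Gamma_j(x)=\psi(x_{j-1})\Big[1-\psi\Big(\sum_{l\ge j}\psi(2x_l)^2\Big)\Big],$$

$$\Phi(x,x',\chi)=H(x)+\sum_{j=1}^T\Gamma_j(x)(x_j-\chi x_j').$$

Note that $\Phi(x,x,1)=H(x)$. Near any $x$, only the gate $\Gamma_j$ with $j=1+\max\{l:x_l\ge1/4\}$ can be nonzero. Moreover $\|\nabla\Gamma_j\|\le C$, because the bracket varies only where $\sum_{l\ge j}\psi(2x_l)^2\le1/2$. On $[-3,3]^T$, each partial derivative of $H$ is bounded by $C$. Its Hessian there is tridiagonal with bounded entries, so $\|\nabla^2H\|\le C$. Direct differentiation gives two further properties.

- **(P1)** If $x_l\le1/8$ for all $l\ge j$, then $\partial\Phi/\partial x_j=-\psi(x_{j-1})+\Gamma_j(x)=0$.
- **(P2)** If $\partial\Phi/\partial x_j'\ne0$, then $\chi\ne0$ and $x_{j-1}>1/4$.

**Step 2: the loss.** An example $z=(a,o)$ has a label $a\in[R]$ and a colour $o\in[L]$, independent and uniform. We use two instances:

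$$\text{pair instance: }\chi(z,z')=L\,\mathbb I[o=o'],\qquad\text{example instance: }\chi(z,z')=L\,\mathbb I[o=1].$$

In both, $\mathbb E[\chi]=1$.

Let $\mathbb R^D$ have an orthonormal basis consisting of a vector $\theta$ and *tags* $\zeta_{a,A}$, for $a\in[R]$ and $A\subseteq[R]$. Call $v_{a,A}=\theta+\delta\zeta_{a,A}$ a *probe*. The tag and the probe are said to *carry* the set $A$. For $y=(y^1,\dots,y^T)\in(\mathbb R^D)^T$, write

$$x_j=\langle\theta,y^j\rangle,\qquad x_j^{a,A}=\langle v_{a,A},y^j\rangle.$$

Fix $\gamma'\in[\gamma,2\gamma]$, and define weights $\omega_A(y)$ through the following experiment. Detect each tag $\zeta$ in each block $j$ independently, with probability $\psi\big((|\langle\zeta,y^j\rangle|-\gamma')/\iota\big)$. Take the union of the sets carried by the detected tags, and replace it by $\emptyset$ if it has more than $n$ elements. Let $\omega_A(y)$ be the probability that the result is $A$. These weights are smooth and sum to one. Put

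$$h(y;a,\chi)=\sum_A\omega_A(y)\,\Phi\big(x^{a,A},\,x^{a,A\cup\{a\}},\,\chi\,\mathbb I[a\notin A]\big).$$

The model is $w=(w^1,\dots,w^T)$ with $w^j\in\mathbb R^{d_0}$. Let $\phi(v)=v/\sqrt{1+\|v\|^2}$ and $y^j=V_j^\top\phi(w^j)$, where each $V_j\in\mathbb R^{d_0\times D}$ has singular values in $[1,2]$. In particular $\|y^j\|\le2$. The loss is

$$f(w;z,z')=\tfrac12\|w\|^2+\tfrac12h\big(y;a,\chi(z,z')\big)+\tfrac12h\big(y;a',\chi(z',z)\big).$$

Since $h$ is affine in $\chi$, the population risk is $F(w)=\frac12\|w\|^2+\bar h(y)$, where $\bar h=R^{-1}\sum_ah(\cdot\,;a,1)$.

**Step 3: smoothness and noise.** Let $M$ denote bounds that are independent of $R$, $d_0$, $y$ and $\gamma'$. At a given $y$, at most $4k$ tag coordinates exceed $\gamma/2$ in magnitude. Near $y$ the weights depend only on these coordinates. They are supported on the at most $M$ sets that can result from detecting these tags, each of size at most $n$. Consequently, for $\chi\le L$, the derivatives of $h$ up to order three are bounded by $M$.

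Let $P_a$ project onto the tags $\zeta_{a,\cdot}$ in all blocks. Call $a$ *typical* at $y$ if it lies in none of those sets and $\|P_ay\|\le R^{-1/4}$. Since $\sum_a\|P_ay\|^2\le4T$, all but $M+4T\sqrt R$ labels are typical.

Let $a$ be typical, and take $R$ so large that $R^{-1/4}<\gamma/2$. Moving from $y$ to $y-P_ay$ changes the gradient and Hessian of $h$ by at most $MR^{-1/4}$. Near the new point the weights do not depend on the coordinates selected by $P_a$, and $h=\Phi(x,x,\chi)$ when those coordinates vanish. Up to errors of norm $MR^{-1/4}$, it follows that

$$\nabla h(y;a,\chi)=\nabla_y[\Phi(x,x,\chi)]+u_a,\qquad\nabla^2h(y;a,1)=\nabla_y^2[H(x)]+E_a+E_a^\top.$$

Here $u_a$ and the range of $E_a$ lie in the range of $P_a$, with $\|E_a\|\le M$ and

$$\|u_a\|\le\delta\big(\|\nabla_x\Phi\|+\|\nabla_{x'}\Phi\|\big)\le C(1+\chi).$$

The ranges of the $P_a$ are orthogonal, so the averages of $u_a$ and $E_a$ over labels have norm at most $M/\sqrt R$. Hence the gradient and Hessian of $\bar h$ converge uniformly to those of $H(x)$ as $R\to\infty$.

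The first two derivatives of $\phi$ are bounded by $C$, and $\phi$ acts block by block. For large $R$, the chain rule therefore shows that $F$ is $C$-smooth. Also $|\bar h|\le CT$, so $F(0)-\inf F\le CT$. Finally, $\Phi(x,x,\chi)-H(x)=(1-\chi)\sum_j\Gamma_j(x)x_j$ has gradient of norm at most $C(1+\chi)$. Thus

$$\|\xi(w;z,z')\|\le C\big(1+\chi(z,z')+\chi(z',z)\big)+M\,\mathbb I[a\text{ or }a'\text{ is not typical}].$$

For large $R$ the last term has $L^2$ norm at most one. This gives

$$\text{pair instance: }\|\xi\|_{L^p}\le CL^{1/p'},\ \ \|r_w\|_{L^q}\le C;\qquad\text{example instance: }\|\xi\|_{L^q}\le CL^{1/q'}.\tag{6}$$

**Step 4: a small gradient requires completing the chain.** Consider first $\frac12\|w\|^2+H(x)$, and suppose that $j$ is the first index with $x_j<1/2$. Write $v=w^j$, $u=V_j\theta$ and $g=-\partial_jH(x)$. Then $g\in[1,C]$ and $\|u\|\in[1,2]$. The gradient in block $j$ is

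$$v-g\,\frac{u-x_j\phi(v)}{\sqrt{1+\|v\|^2}}.$$

If this vector vanishes, then $v=\alpha u/\|u\|$ with $\alpha(1+\alpha^2)^{3/2}=g\|u\|\ge1$. This forces $\alpha>1/\sqrt3$ and hence $x_j>1/2$. So the vector is nonzero whenever $x_j\le1/2$.

Its norm is a continuous function of $(g,\|u\|,\|v\|,\langle u,v\rangle)$ and is at least $\|v\|-C$. By compactness, it has a positive absolute lower bound on $\{x_j\le1/2\}$. Together with Step 3, this gives an absolute constant $c_0>0$ such that, for large $R$,

$$\|\nabla F(w)\|<c_0\quad\Longrightarrow\quad x_T\ge1/2.\tag{7}$$

**Step 5: replacing the weights by a sharp test.** Let $A(y)$ be the set obtained in Step 2 when exactly the tag coordinates of magnitude above $\gamma'$ are detected. In the *sharp run*, a query is answered using only the term $A=A(y)$ of $h$, with weight one and with $A$ held fixed under differentiation. This is the true answer unless some tag magnitude lies in $(\gamma',\gamma'+\iota]$.

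Fix the matrices, the sample and the learner's randomness, and draw $\gamma'$ uniformly from $[\gamma,2\gamma]$. A query has at most $k$ tag magnitudes above $\gamma$, so it has at most $k+1$ possible sharp answers as $\gamma'$ varies. All sharp runs together therefore involve at most $(k+1)^Q$ such magnitudes. The true and sharp runs coincide except with probability at most $\iota(k+1)^Q/\gamma=1/10$.

In a sharp answer, the gradient with respect to $y^j$ is a combination of at most four probes, with coefficients given by partial derivatives of $\Phi$. Say that a probe is *released in block $j$* when one of its coefficients is nonzero. The answer is determined by the sample, $\gamma'$, $w$, $y$ and the vectors $V_jv$ for the released probes $v$.

Now draw the $V_j$ independently as in Lemma A.3, and treat the output as a final query. Apply that lemma to each block of the sharp run. As $d_0\to\infty$, with probability tending to one, all singular values lie in $[1,2]$ and the following holds.

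- **(P3)** At every query, each $y^j$ is within distance $\gamma$ of the span of the probes previously released in block $j$.

**Step 6: each link uses a new example.** Let $\mathcal A$ be the set of labels of the examples $z_i$ with $\chi(z_i,z_{i'})\ne0$ for some $i'\ne i$. On the event just described, we claim that *every probe released in block $j$ carries a subset of $\mathcal A$ with at least $j$ elements*.

We argue by induction over the queries. A tag whose probe has not been released in block $j$ is orthogonal to all probes released there. By (P3) it is not detected. The union of the detected sets is thus contained in $\mathcal A$, has at most $n$ elements, and equals $A(y)$.

Suppose that $x_j>1/16$ for some $j\ge1$. Write $y^j=\sum_v\alpha_vv+e$, where $\|e\|\le\gamma$ and the sum is over at most $4Q$ distinct released probes. The $\theta$-coordinate gives $\sum_v\alpha_v>1/32$, so some $\alpha_v$ exceeds $1/(128Q)$. Distinct probes have distinct tags, so the tag coordinate of this probe exceeds $\delta/(128Q)-\gamma=2\gamma$. It is detected, and the induction hypothesis gives

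$$x_j>1/16\quad\Longrightarrow\quad|A(y)|\ge j.\tag{8}$$

Put $A=A(y)$, and note that $|x_l^{a,A}-x_l|\le2\delta\le1/16$. There are two ways for the current query to release a probe in block $j$.

- If it is released through the first argument of $\Phi$, it carries $A$. By (P1), $x_l>1/16$ for some $l\ge j$, so $|A|\ge j$ by (8).
- If it is released through the second argument, it carries $A\cup\{a\}$. By (P2), $a\in\mathcal A\setminus A$, and either $j=1$ or $x_{j-1}>1/16$. So $|A\cup\{a\}|\ge j$ by (8).

This proves the claim. Applying (8) to the output shows that $x_T\ge1/2$ implies $|\mathcal A|\ge T$.

**Step 7: scaling.** Let $C_0$ be an absolute constant that is valid in all conclusions of Step 3, and let $\lambda=2\epsilon/c_0$. Replace $f(w)$ by $(C_0\lambda^2/\beta)\,f\big(\beta w/(C_0\lambda)\big)$. This multiplies gradients by $\lambda$ and makes $F$ $\beta$-smooth. Take

$$T=\Big\lfloor\frac{\beta\Delta}{(C_0\lambda)^2}\Big\rfloor,\qquad L=\Big\lfloor\Big(\frac K{C_0\lambda}\Big)^{p'}\Big\rfloor\ \text{(pair instance)},\qquad L=\Big\lfloor\Big(\frac\sigma{C_0\lambda}\Big)^{q'}\Big\rfloor\ \text{(example instance)}.$$

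For small $c$ we have $T,L\ge1$ and $C_0\lambda\le\sigma$. By (6), and because $p\le q$ and $\sigma\le K$, both instances satisfy Assumptions 3.5 and 3.6.

An $\epsilon$-successful learner succeeds with probability at least $1/2$ for every admissible choice of the matrices and of $\gamma'$. By (7) and Step 5, for large $d_0$ the following event has probability at least $1/4$: the matrices are admissible, and the sharp run satisfies (P3) and ends with $x_T\ge1/2$. Step 6 then gives $\mathbb E|\mathcal A|\ge T/4$.

In the pair instance $\mathbb E|\mathcal A|\le n^2/L$, so $n\ge\sqrt{TL}/2=\Omega(\sqrt{N_{\rm pair}})$. In the example instance $\mathbb E|\mathcal A|\le n/L$, so $n\ge TL/4=\Omega(N_{\rm ex})$. This proves Theorem 4.3. Corollary 4.4 follows by solving the bounds of Theorems 4.2 and 4.3 for $\epsilon$.

**Step 8: single-use learners.** Use the pair instance and the event of Step 7. By (P3), some probe is released in block $T$. For each $j\le T$, consider the first query that releases a probe in a block of index at least $j$.

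At this query, (P3) gives $|x_l|\le\gamma$ for all $l\ge j$. By (P1) and (P2), the release occurs in block $j$ through the second argument of $\Phi$. Hence the two queried examples have the same colour, and $\max\{l:x_l>1/16\}=j-1$. These $T$ queries are therefore made at different points, so they belong to different batches.

It follows that the expected number of batches containing a repeated colour is at least $T/4$. A batch of size $b_i\le b$ contains one with probability at most

$$\min\{1,b_i^2/L\}\le b_i\min\{b/L,\,L^{-1/2}\}.$$

Summing over the batches gives $n\ge\frac T4\max\{L/b,\sqrt L\}$, which proves Theorem 4.5. $\square$
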